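# THE GROWTH OF THE BIAS ORDER FOR THE TRANSFORMATION KERNEL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Hössjer and Ruppert showed that the $t$th iterate of the transformation kernel density estimator has asymptotic bias $O(h^{2t})$. We determine how far the exponent can be raised at a given density $f$ that is smooth and positive on an interval. The kernel is a symmetric, compactly supported density of bounded variation, and the bandwidths have a common order $h$. Let $\omega_t$ be the best exponent valid throughout the interval for all such bandwidths. If $f''/f$ is constant, two steps remove the asymptotic bias. Otherwise either $\liminf\omega_t/t\le 18$, or the kernel and the density belong to one of five explicit families. The constant 18 is best possible. In three of the families the order grows geometrically. For example, $\omega_t=2^t$ for the rectangular kernel at the logistic density, and $\omega_t=2\cdot3^{t-1}$ for the semicircle kernel at the Pareto density of index 2. In the other two families, three steps remove the asymptotic bias.

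*AMS subject classifications.* Primary 62G07; secondary 62G20.

*Key words and phrases.* Bias reduction, density-quantile function, elliptic functions, saturation, smoothed empirical transformation.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ and distribution function $F$. Let $K$ be a symmetric probability density, and put $K_h=K(\cdot/h)/h$ and $\mu_j=\int v^jK(v)\,dv$. The kernel density estimator $\hat f_1(x)=n^{-1}\sum_iK_{h_1}(x-X_i)$ has bias of order $h_1^2$, and several methods are available for reducing it.

Kernels of higher order form one method. A kernel of finite order fixes the rate of the mean integrated squared error at all sufficiently smooth densities [see Chacón, Montanero and Nogales (2007)].

Another method is to correct a pilot estimate. Jones and Signorini (1997) compare many corrections with bias $O(h^4)$. Hjort and Glad (1995) and Jones, Signorini and Hjort (1999) make the leading bias vanish on a parametric family, which is supplied to the estimator. In regression, repeated correction gains two orders per step [Park, Lee and Ha (2009)].

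Our subject is the transformation kernel density estimator (TKDE) of Ruppert and Cline (1994). With $\hat F_k$ a primitive of $\hat f_k$, it is given by

$$\hat f_{k+1}(x)=\hat f_k(x)\,n^{-1}\sum_{i=1}^nK_{h_{k+1}}\big(\hat F_k(x)-\hat F_k(X_i)\big).\tag{1.1}$$

Hössjer and Ruppert (1995), referred to below as HR, proved that the leading bias of $\hat f_t$ is $\bar b_t(x)h_1^2\cdots h_t^2$, with a recursively defined factor $\bar b_t$. In their Remark 4.6 they noticed that $\bar b_2$ vanishes for densities of the shapes $1$, $x$, $e^{-x}$ and $x^{-3}$. This leaves open at which densities the exponent $2t$ can be improved, and by how much. We know of no later work on these questions.

The first question has a simple answer. Let

$$P(u)=f\big(F^{-1}(u)\big)^2,\tag{1.2}$$

the square of the density-quantile function of Parzen (1979). On an interval where $f$ is smooth and positive, the exponent $2t$ can be improved exactly when $P$ is a polynomial of degree $d<2t$.

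The answer to the second question depends on the kernel, which we take to be compactly supported and of bounded variation. Let $\omega_t$ be the exponent that holds for all bandwidths of a common order. If $d\le2$, the asymptotic bias disappears at the second step. If $3\le d<\infty$ and $K$ is as smooth as HR require for $t\geq 2$, we prove that

$$\liminf_{t\to\infty}\frac{\omega_t}{t}=\frac{2d}{d-2}\le6.\tag{1.3}$$

A few less smooth kernels behave quite differently. For the rectangular kernel, the standard logistic density and $t\ge2$, the leading bias is

$$-\tfrac13f(x)\,h_t^2\prod_{k=1}^{t-1}h_k^{2^{t-k}}.\tag{1.4}$$

Thus each further smoothing with a second order kernel *doubles* the order, although no parametric model enters (1.1). For the semicircle kernel and the shape $x^{-3}$ on HR's list, each step *triples* the order. Our main theorem lists all pairs $(K,f)$ for which $\omega_t/t\to\infty$, and gives the sharp bound $\liminf\omega_t/t\le18$ for all other pairs.

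Section 2 contains the assumptions and notation. The results are stated and deduced from four lemmas in Section 3, which also converts them into rates of convergence. Section 4 consists of remarks, and the Appendix supplies the remaining proofs.

## 2. Assumptions and notation

The following conditions are in force throughout. The number $t$ of steps is fixed when $n\to\infty$.

ASSUMPTION 1. The density $f$ is positive and infinitely differentiable on an open interval $I$.

ASSUMPTION 2. $K$ is a right continuous function of bounded variation and is the density of a symmetric distribution. The smallest closed interval carrying this distribution is $[-1,1]$.

ASSUMPTION 3. The bandwidths are nonrandom and independent of $x$, $h_1\to0$ and $nh_1\to\infty$. The ratios $h_k/h_1$ stay bounded away from $0$ and $\infty$.

The last part of Assumption 2 only fixes the scale of a compactly supported kernel. Assumption 3 is that of HR.

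We say that $f$ has *type* $d$ if the function $P$ in (1.2) is a polynomial of degree $d$ on $F(I)$. If it is not a polynomial, we put $d=\infty$. Since $f''/f=P''(F)/2$, the case $d\le2$ means that $f''/f$ is constant on $I$.

The population version of (1.1) is defined by $f_0=1$ and

$$f_{k+1}(x)=f_k(x)\int K_{h_{k+1}}\big(F_k(x)-F_k(y)\big)f(y)\,dy,\qquad F_k'=f_k.\tag{2.1}$$

We call $f_t-f$ the *asymptotic bias*, because $\hat f_t(x)$ is asymptotically normal about $f_t(x)$ (Proposition 3.7). The *order* $\omega_t$ is the supremum of the numbers $\omega$ such that $f_t(x)-f(x)=O(h_1^\omega)$ for every $x\in I$ and all bandwidths satisfying Assumption 3.

By Lemma 3.3, $f_t-f$ has a Taylor series in $(h_1,\dots,h_t)$, so $\omega_t$ is the lowest total degree that occurs in this series. When $\omega_t<\infty$, the part of that degree is the *leading term* $B_t(x;h_1,\dots,h_t)$. We call it *pure* if it is a function of $x$ times a single monomial in the bandwidths. A pure leading term cannot be cancelled by tuning the ratios $h_k/h_1$.

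Put $L_Pg=Pg''+P'g'/2$, and let $u$ also denote the identity function. Define the formal power series

$$\Phi_h(P)=\Big(\sum_{j\ge0}\frac{\mu_{2j}h^{2j}}{(2j)!}\,(L_P^ju)'\Big)^{-2}=\sum_{j\ge0}h^{2j}\psi_j[P].\tag{2.2}$$

With $(q)_j=q(q+1)\cdots(q+j-1)$, let

$$\varphi_q(z)=\int(1-v\sqrt z)^{-q}K(v)\,dv=\sum_{j\ge0}\frac{(q)_{2j}}{(2j)!}\mu_{2j}z^j,\qquad Q_q(z)=\varphi_q(z)^{-2}=\sum_{j\ge0}c_j(q)z^j.\tag{2.3}$$

For $q>0$ the function $Q_q$ determines the moments of $K$, and hence $K$. Whenever a degree $3\le d<\infty$ is under discussion, we write

$$m=d-2,\qquad a=2/m,\qquad p=1+a.$$

In that case $P$ has a single root exactly when $f(x)=c|x-x_0|^{-p}$ on $I$.

Finally we name some kernels.

- The *rectangular* kernel equals $1/2$ on $[-1,1)$.
- The *semicircle* kernel is $(2/\pi)(1-v^2)_+^{1/2}$.
- For $0\le\lambda<1$, let $T_\lambda(v)=\{(1-|v|)_+-(\lambda-|v|)_+\}/(1-\lambda^2)$. Then $T_0$ is the *triangular* kernel.
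- For $0<\lambda<1$, let $H_\lambda$ be the density of $V(\cos^2\vartheta+\lambda\sin^2\vartheta)^{1/2}$, where $V$ has density $T_0$ and $\vartheta$ is independent of $V$ and uniform on $(0,\pi)$.

All of these are bounded and unimodal, and they satisfy Assumption 2.

## 3. The main results

**THEOREM 3.1.** *Under Assumptions 1–3, let $f$ have type $3\le d\le\infty$. Then either*

$$\liminf_{t\to\infty}\omega_t/t\le18,\tag{3.1}$$

*or $(K,f)$ is one of the following pairs, with the stated order.*

| | Kernel | Density on $I$ | Order |
|---|---|---|---|
| (a) | rectangular | any of type 4 | $\omega_t=2^t$ for $t\ge2$ |
| (b) | rectangular | any of type 3 | $\omega_t=3\cdot2^{t-1}$ for $t\ge2$ |
| (c) | semicircle | $c\lvert x-x_0\rvert^{-3}$ | $\omega_t=2\cdot3^{t-1}$ for $t\ge1$ |
| (d) | triangular | any of type 3 | $\omega_t=\infty$ for $t\ge3$ |
| (e) | $H_\lambda$, $0<\lambda<1$ | $c\lvert x-x_0\rvert^{-3}$ | $\omega_t=\infty$ for $t\ge3$ |

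*In* (a)–(c) *the leading term is pure. There is a pair $(K,f)$ for which equality holds in* (3.1).

The second theorem concerns individual values of $t$, and smooth kernels.

**THEOREM 3.2.** *Suppose that Assumptions 1–3 hold.*

(i) *We have $\omega_t\ge2t$, and the term of degree $2t$ in $f_t(x)-f(x)$ is*

$$\tfrac12(-1)^{t-1}(\mu_2/2)^t\,f(x)\,P^{(2t)}(F(x))\,h_1^2\cdots h_t^2.\tag{3.2}$$

*Hence $\omega_t=2t$ if and only if $d\ge2t$.*

(ii) *If $d\le2$, then $\omega_t=\infty$ for $t\ge2$.*

(iii) *Let $3\le d<\infty$, $t\ge2$ and $J=\lceil(2t-2)/(d-2)\rceil$. Then $\omega_t\ge2(t-1)+2J$. If $c_J(p)\ne0$, equality holds and the leading term is pure.*

(iv) *If $3\le d<\infty$ and $K(v)=O((1-|v|)^2)$ as $|v|\uparrow1$, then* (1.3) *holds. The lower limit is reached along values of $t$ for which the leading term is pure.*

The proofs rest on four lemmas, which are proved in the Appendix. The first removes all compositions and inverse functions from the iteration.

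**LEMMA 3.3.** *For each $x_0\in I$, $f_t(x)$ extends to an infinitely differentiable function of $(x,h_1,\dots,h_t)$ near $(x_0,0,\dots,0)$. The extension is real analytic if $d<\infty$. The Taylor series of $(f/f_t)^2\circ F^{-1}$ in the bandwidths is $P_t$, where*

$$P_0=P,\qquad P_k=\Phi_{h_k}(P_{k-1}).\tag{3.3}$$

Thus $\omega_t$ is the lowest degree in $P_t-1$, and $B_t$ is $-f/2$ times the part of that degree, evaluated at $u=F(x)$. We use (3.3) to define $\omega_t(P)$ for every complex polynomial $P$.

By (2.2), $\psi_j[P]$ is a polynomial in $P,P',P'',\dots$, and each of its terms carries $2j$ differentiations in total. Also $\psi_0=1$, $\psi_1[P]=-\mu_2P''/2$ and $\psi_j[1]=0$ for $j\ge1$. We shall use the following four properties.

**(A)** $P_t-1$ is divisible by $h_1^2\cdots h_t^2$. This follows by induction from $\psi_j[1]=0$.

**(B)** For $0\le k<t$, the coefficient of $h_{k+1}^2\cdots h_t^2$ in $P_t$, viewed as a series in $h_{k+1},\dots,h_t$, is $(-\mu_2/2)^{t-k}P_k^{(2t-2k)}$. This holds because $\psi_1$ is linear.

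**(C)** $\psi_j[CP(\alpha\,\cdot+\beta)]=(C\alpha^2)^j\,\psi_j[P](\alpha\,\cdot+\beta)$. Hence replacing $P$ by $CP(\alpha u+\beta)$, with $C\alpha\ne0$, changes $P_t$ only by the same substitution in $u$ and by constant factors in the bandwidths.

**(D)** If $P=Au^d+\cdots$ with $d\ge3$, then $\deg\psi_j[P]\le mj$, and the coefficient of $u^{mj}$ is $c_j(p)(A/a^2)^j$. Moreover $\Phi_h(a^2u^d)=Q_p(h^2u^m)$.

For (D), note that $L_P$ raises degrees by at most $m$, and that $(L_P^ju)'=(p)_{2j}u^{mj}$ when $P=a^2u^d$. These properties are polynomial identities in the coefficients of $P$. They therefore remain valid when the coefficients are power series in earlier bandwidths. The same is true of Lemma 3.5 below.

**LEMMA 3.4.** *Let $p>1$ and suppose that $Q_p$ is a polynomial. Then its degree is at least 2, its zeros lie in $[1,\infty)$, and $Q_p(1)=0$. If $e$ is the multiplicity of the zero at 1, then $\mu_{2j}\sim Cj^{e/2-p}$ for some $C>0$, and $e\le2p-2$.*

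**LEMMA 3.5.** *Let $R$ be the square root of $\Phi_h(P)$ that equals 1 at $h=0$.*

(i) *If $K$ is rectangular and $\deg P\le4$, then $R$ is a polynomial in $u$ of degree at most 2. If $P=(\alpha+\beta u+\gamma u^2)^2$ and $\kappa^2=\beta^2/4-\alpha\gamma$, then*

$$R=\frac{2\kappa h}{\sinh2\kappa h}-h^2\,\frac{\tanh\kappa h}{\kappa h}\,\gamma\,(\alpha+\beta u+\gamma u^2).\tag{3.4}$$

(ii) *Let $K=T_\lambda$ and $P=4u^3-g_2u-g_3$. If $\lambda=0$, then $R$ is linear in $u$. If $0<\lambda<1$, then $R$ is quadratic in $u$ with leading coefficient $\lambda^2h^4(1+O(h^2))$.*

The last lemma carries most of the classification. It uses a slightly larger version of the order. For each monomial in the bandwidths that occurs in $P_t-1$, add its total degree to the degree in $u$ of its coefficient. Let $\bar\omega_t(P)$ be the least such sum, or $\infty$ if $P_t=1$. Put

$$\sigma(P)=\liminf_{t\to\infty}\bar\omega_t(P)/t.$$

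Then $\omega_t\le\bar\omega_t$, and $\sigma$ is invariant under the changes in (C).

**LEMMA 3.6.** *Let $P$ be a complex polynomial of degree $d\ge3$ with at least two distinct roots.*

(i) *If $\sigma(P)>6$, then $d\le4$ and $1/\varphi_p$ is a polynomial.*

(ii) *If $\sigma(P)>18$, then either $K$ is rectangular and $d\le4$, or $K$ is triangular and $d=3$.*

PROOF OF THEOREM 3.2. Part (i) follows from (A), and from (B) with $k=0$. If $d\le2$, then $L_P$ does not raise degrees. Hence $P_1$ is constant in $u$ and $P_2=1$, which proves (ii).

For (iii), give $h_1^2$ the weight $-m$, and give each of $u,h_2,\dots,h_t$ the weight 1. By (D), every term of $P_1$ has weight at most 0. This property passes from $P_{k-1}$ to $P_k$, since each factor $h_k^{2j}$ comes with $2j$ differentiations. Together with (A), this shows that every term $u^lh_1^{2j_1}\cdots h_t^{2j_t}$ of $P_t-1$ satisfies

$$j_1,\dots,j_t\ge1,\qquad mj_1\ge2(j_2+\dots+j_t).\tag{3.5}$$

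Therefore $j_1\ge J$. The degree in the bandwidths is at least $2J+2(t-1)$, with equality only for $h_1^{2J}h_2^2\cdots h_t^2$. By (B), the coefficient of this monomial is $(-\mu_2/2)^{t-1}\psi_J[P]^{(2t-2)}$. By (D), it is nonzero when $c_J(p)\ne0$.

In (iv) we have $\mu_{2j}=O(j^{-3})$. Since $p\le3$, Lemma 3.4 shows that $Q_p$ is not a polynomial. Take any of the infinitely many $j\ge2$ with $c_j(p)\ne0$, and put $t-1=\lfloor mj/2\rfloor$. By (B) and (D), the monomial $h_1^{2j}h_2^2\cdots h_t^2$ occurs in $P_t$. Combining this with (iii), we get $\omega_t/t\to2+4/m=2d/(d-2)$ along these values of $t$.

For such $t$, a monomial with $j_1>j$ has higher degree than the one just found. One with $j_1\le j$ has $j_2=\dots=j_t=1$, by (3.5) and $mj\le2t-1$. So the leading term is pure. □

PROOF OF THEOREM 3.1. The coefficients of $\varphi_2$ and $\varphi_3$ are $(2j+1)\mu_{2j}$ and $(2j+1)(j+1)\mu_{2j}$. For the rectangular kernel, the semicircle kernel and $T_\lambda$, the moment $\mu_{2j}$ equals, respectively,

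$$\frac1{2j+1},\qquad\frac{(1/2)_j}{(j+1)!},\qquad\frac{1-\lambda^{2j+2}}{(1-\lambda^2)(2j+1)(j+1)}.$$

Hence

$$\begin{aligned}
&\text{rectangular:}&&Q_2=(1-z)^2,\quad Q_3=(1-z)^4;\\
&\text{semicircle:}&&Q_3=(1-z)^3;\\
&T_\lambda:&&Q_3=(1-z)^2(1-\lambda^2z)^2;\\
&H_\lambda:&&Q_3=(1-z)(1-\lambda z).
\end{aligned}\tag{3.6}$$

The last line follows from the case $T_0$ and the formula $\pi^{-1}\int_0^\pi(A\cos^2\vartheta+B\sin^2\vartheta)^{-1}d\vartheta=(AB)^{-1/2}$.

*Step 1. Cases* (a) *and* (b). By (C) we may take the leading coefficient of $P$ to be $a^2$. Lemma 3.5(i) gives, for all $k\geq 1$,

$$P_k=R_k^2,\qquad R_k=\alpha_k+\beta_ku+\gamma_ku^2.$$

For a series $X$ in the bandwidths, let $\operatorname{ord}X$ be its lowest degree. Write $X\approx Y$ if $X$ and $Y$ have the same part of lowest degree. Thus $\alpha_k\approx1$. Put $D_k=\beta_k^2/4-\alpha_k\gamma_k$.

As in (D), the coefficient of $h_1^{2j}$ in $R_1$ has degree at most $mj$ in $u$, and the terms $h_1^{2j}u^{mj}$ add up to $1/\varphi_p(h_1^2u^m)$. This has the following consequences.

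- If $d=4$, the sum is $1-h_1^2u^2$. So $\gamma_1\approx-h_1^2$, $\operatorname{ord}\beta_1\ge2$ and $D_1\approx-\gamma_1$.
- If $d=3$, the sum is $(1-h_1^2u)^2$. So $\gamma_1\approx h_1^4$, $\beta_1\approx-2h_1^2$ and $\operatorname{ord}D_1\ge6$.

By (3.4),

$$\gamma_{k+1}\approx-h_{k+1}^2\gamma_k^2,\qquad\beta_{k+1}\gamma_k=\gamma_{k+1}\beta_k.\tag{3.7}$$

For $k\ge2$ it follows that $\operatorname{ord}\gamma_k\ge6$ and $\operatorname{ord}\beta_k\ge\operatorname{ord}\gamma_k-2$, so that $D_k\approx-\gamma_k$. Since $2y/\sinh2y=1-\frac23y^2+\cdots$, (3.4) also gives

$$R_{k+1}-1\approx-h_{k+1}^2\big(\tfrac23D_k+\gamma_k\big)\approx-\tfrac13h_{k+1}^2\gamma_k.$$

The one exception is $d=3$, $k=1$, where the factor $\frac13$ is replaced by 1. For $t\ge2$ the leading term is therefore pure, and $\omega_t=2+\operatorname{ord}\gamma_{t-1}$. By (3.7), $\omega_{t+1}=2\omega_t$. The starting value is $\omega_2=4$ if $d=4$, and $\omega_2=6$ if $d=3$. For the logistic density $P=u^2(1-u)^2$, and these formulas give (1.4).

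*Step 2. Cases* (c)–(e). In (c), $P=\ell_0^3$ with $\ell_0$ linear. By (C), (D) and (3.6), $P_k=\ell_k^3$, where $\ell_k$ is linear with slope $\beta_k$ and

$$\ell_{k+1}=1-\tfrac14h_{k+1}^2\beta_k^2\,\ell_k,\qquad\beta_{k+1}=-\tfrac14h_{k+1}^2\beta_k^3.$$

So $\beta_k$ is a monomial of degree $3^k-1$. The leading term is pure, of degree $2+2(3^{t-1}-1)=2\cdot3^{t-1}$.

In (d) and (e), $P_1$ is quadratic in $u$. For (d) this follows from Lemma 3.5(ii), and for (e) from (D) and (3.6). Hence $P_2$ is constant in $u$ and $P_3=1$.

*Step 3. There are no other pairs.* Suppose that (3.1) fails. Then $d<\infty$ by Theorem 3.2(i), and $\sigma(P)>18$. If $P$ has two distinct roots, Lemma 3.6(ii) gives (a), (b) or (d).

Otherwise we may take $P=a^2u^d$. If $Q_p$ were not a polynomial, the monomials found in the proof of Theorem 3.2(iv) would give $\sigma(P)\le6$, since their coefficients have degree at most 1 in $u$. So $Q_p$ is a polynomial, of degree $r\ge2$ by Lemma 3.4.

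Put $\tilde P(v)=Q_p(v^m)$ and $\varepsilon=h_1^a$. Then $P_1(u)=\tilde P(\varepsilon u)$, and (C) gives

$$P_t(u;h_1,\dots,h_t)=\tilde P_{t-1}(\varepsilon u;\varepsilon h_2,\dots,\varepsilon h_t).$$

A term of $\tilde P_{t-1}$ with degree $l$ in $v$ and degree $N$ in the bandwidths acquires the factor $h_1^{a(N+l)}$. Distinct terms produce distinct monomials in $h_1,\dots,h_t$. Hence

$$\bar\omega_t(P)\le(1+a)\,\bar\omega_{t-1}(\tilde P),\qquad\omega_t(P)\ge(1+a)\,\omega_{t-1}(\tilde P).\tag{3.8}$$

Since $a\le2$, we have $\sigma(\tilde P)>6$. The degree of $\tilde P$ is $mr$, and there are three possibilities.

1. *$mr=2$.* Then $m=1$, and Lemma 3.4 gives $Q_3=(1-z)(1-\lambda z)$ with $0<\lambda\le1$. By (3.6) we are in (d) or (e).

2. *$mr\ge3$ and $\tilde P$ has a single root.* Since $\tilde P$ vanishes at every $m$th root of unity, $m=1$ and $Q_3=(1-z)^r$. Lemma 3.4 gives $r\le4$, so we are in (b) or (c).

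3. *$mr\ge3$ and $\tilde P$ has two distinct roots.* By Lemma 3.6(i), $mr\le4$. If $mr=3$, then $m=1$, $r=3$ and $1/\varphi_3$ is a polynomial. This is impossible, because its square $Q_3$ has odd degree. So $mr=4$, $m\le 2$ and $1/\varphi_2$ is a polynomial. By Lemma 3.4, the zero of $Q_2$ at 1 is exactly double, and $\mu_{2j}\sim C/j$. The same lemma now shows that the zero of $Q_p$ at 1 has multiplicity $2p-2=4/m=r$. Thus $Q_p=(1-z)^{4/m}$, and we are in (a) or (b).

*Step 4. The constant is attained.* Let $K$ be the density of $V\{(1+U^2)/2\}^{1/2}$, where $V$ has the semicircle density and $U$ is independent of $V$ and uniform on $(0,1)$. This kernel is bounded and unimodal and satisfies Assumption 2. We have

$$\varphi_3(z)=\int_0^1\{1-z(1+y^2)/2\}^{-3/2}dy=(1-z/2)^{-1}(1-z)^{-1/2}.$$

So $Q_3=(1-z)(1-z/2)^2$, and by (3.6) the kernel appears in none of (a)–(e). Take $f(x)=2x^{-3}$ on $I=(1,\infty)$. Then $\tilde P$ is cubic. The proof of Theorem 3.2(iii) applies to any cubic and gives $\omega_{t-1}(\tilde P)\ge6(t-2)$. By (3.8), $\omega_t\ge18(t-2)$. In view of Step 3, equality holds in (3.1). □

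We close the section by relating $\omega_t$ to the error of the estimator. The variance below is that of the stochastic term in HR. Their theorem is not sufficient here, since it requires a smooth kernel and leaves a nonrandom remainder $o(h_1^{2t})$ unspecified. Following HR, put $\bar K_1=K$ and

$$\bar K_k=\bar K_{k-1}+K_{\tau_k}-K_{\tau_k}*\bar K_{k-1},\qquad\tau_k=h_k/(h_1f(x)).$$

**PROPOSITION 3.7.** *Under Assumptions 1–3, fix $t$ and $x\in I$. Then*

$$\Big(\frac{nh_1}{f(x)\int\bar K_t^2}\Big)^{1/2}\big(\hat f_t(x)-f_t(x)\big)\to_dN(0,1).\tag{3.9}$$

(i) *Suppose $\omega=\omega_t<\infty$, and put $r_n=n^{-\omega/(2\omega+1)}$. The error $\hat f_t(x)-f(x)$ is $O_p(r_n)$ when $h_1\asymp n^{-1/(2\omega+1)}$. It is not $o_p(r_n)$ for any bandwidths such that $|B_t(x;h_1,\dots,h_t)|/h_1^\omega$ stays bounded away from 0. If the leading term is pure and nonzero at $x$, this covers all bandwidths in Assumption 3.*

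(ii) *Suppose $\omega_t=\infty$. Then $f_t(x)=f(x)$ for all large $n$, and the error is $O_p((nh_1)^{-1/2})$ however slowly $h_1\to0$.*

PROOF. Formula (3.9) is proved in the Appendix. It gives the upper bound in (i).

For the lower bound, let $\delta=(nh_1)^{-1/2}$ and suppose that the error is $o_p(r_n)$. By (3.9), $\delta^{-1}(\hat f_t(x)-f_t(x))$ is tight and all its limit laws are nondegenerate normal. So $\delta=o(r_n)$. It follows that $f_t(x)-f(x)=o(r_n)$, and thus $h_1^\omega=o(r_n)$. This contradicts $h_1^\omega\delta^{2\omega}=r_n^{2\omega+1}$.

In (ii), $d<\infty$ by Theorem 3.2(i). Hence $f_t(x)-f(x)$ is an analytic function of the bandwidths whose Taylor series vanishes. □

## 4. Some remarks

REMARK 4.1. Several standard distributions have finite type.

| Distribution | $P(u)$ | Type |
|---|---|---|
| Pareto, $f=2x^{-3}$ | $4(1-u)^3$ | 3 |
| Pareto, $f=x^{-2}$ | $(1-u)^4$ | 4 |
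| Logistic | $u^2(1-u)^2$ | 4 |
| Log-logistic, $F=x^2/(1+x^2)$ | $4u(1-u)^3$ | 4 |
| Student, 2 degrees of freedom | $8u^3(1-u)^3$ | 6 |

The normal density has infinite type, since $P''(F)=2f''/f$ is unbounded. For finite type, a pure leading term vanishes at only finitely many points of $I$.

HR recommend three or four steps. At $t=4$ their exponent is 8, whereas (a), (b) and (c) give 16, 24 and 54.

REMARK 4.2. For each fixed $t$, the orders in (a)–(c) are also attained by infinitely differentiable nonnegative kernels, and so within the assumptions of HR. Indeed, the terms of $P_t$ of degree at most $2N$ involve only $\mu_0,\dots,\mu_{2N}$.

To match these moments, first convolve $K$ with a smooth symmetric density supported on $[-\varepsilon,\varepsilon]$. Then add $\chi\pi_\varepsilon$, where $\chi\ge0$ is a fixed nonzero smooth even function supported on $[-\frac12,\frac12]$, and $\pi_\varepsilon$ is an even polynomial of degree at most $2N$. The moment equations for $\pi_\varepsilon$ have a fixed nonsingular Gram matrix, and their right-hand sides tend to 0 with $\varepsilon$. Since $K$ is bounded away from 0 on $[-\frac34,\frac34]$, the new kernel is nonnegative for small $\varepsilon$. It may then be rescaled to $[-1,1]$.

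In the same way, (d) yields smooth kernels with arbitrarily large $\omega_3$ at all densities of type 3. By Theorem 3.2(iv), no single smooth kernel gives the orders in (a)–(c) for all $t$.

REMARK 4.3. Formula (3.2) solves the bias recursion of HR. With $D=f^{-1}d/dx$, their operator (2.7) can be written $B(g)=f^3D^2(g/f)$, and $f''/f=D^2(f^2)/2$. These identities give (3.2) for their leading bias when $f$ has only $2t$ continuous derivatives. If that bias vanishes on $I$, then $P$ is a polynomial and $f$ is analytic on $I$. So infinite differentiability excludes no density, among those they consider, for which the exponent can be improved on an interval.

REMARK 4.4. The bounds (1.3) and (3.1) concern lower limits. Remark 4.2 shows that no bound valid for all kernels is possible at a given $t\ge3$.

When the leading term is not pure, special ratios $h_k/h_1$ might cancel it. At a point $x$ where $B_t$ is not the zero polynomial, such ratios form a null set. This cannot happen in (a)–(c), or along the sequence in Theorem 3.2(iv).

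We make no claim for $t$ increasing with $n$, or for kernels that change from step to step.

## APPENDIX

We use the following observation repeatedly. If $G'^2=P(G)$ and $G'\ne0$, then $(g\circ G)''=(L_Pg)\circ G$. Hence $G^{(2j+1)}=G'\cdot(L_P^ju)'\circ G$, and

$$\Big(\frac{G'(x)}{\int G'(x+hv)K(v)\,dv}\Big)^2=\Phi_h(P)\big(G(x)\big)\tag{A.1}$$

as Taylor series in $h$. This also holds for complex $P$ and holomorphic $G$.

PROOF OF LEMMA 3.3. Normalize by $F_k(x_0)=0$. Suppose that $f_{k-1}$ is positive and jointly smooth near $(x_0,0)$, as is true for $k=1$. Then $G=F\circ F_{k-1}^{-1}$ is well defined and jointly smooth locally.

Since $F_{k-1}$ is nondecreasing on the whole line, only points $y$ near $x_0$ contribute to (2.1) when $x-x_0$ and $h_k$ are small. A change of variables gives

$$f_k(x)=f_{k-1}(x)\int G'\big(F_{k-1}(x)+h_kv\big)K(v)\,dv.$$

The right-hand side is positive and jointly smooth for $h_k$ near 0, of either sign. If $d<\infty$, the equation $F'=P(F)^{1/2}$ makes $F$ analytic on $I$, and the same induction preserves analyticity.

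Next, $G'\circ F_{k-1}=f/f_{k-1}$. So $G'^2=\Pi(G)$ with $\Pi=(f/f_{k-1})^2\circ F^{-1}$. The last display shows that $(f/f_k)^2$ is the left-hand side of (A.1), evaluated at $F_{k-1}(x)$ with $h=h_k$. The Taylor series of $(f/f_k)^2\circ F^{-1}$ in $h_k$ is therefore $\Phi_{h_k}(\Pi)$. Expanding its coefficients in $h_1,\dots,h_{k-1}$ gives (3.3). □

We shall need the following elementary case of Darboux's theorem [Flajolet and Sedgewick (2009), Chapter VI]. Let $A$ be analytic in a disc about 0 of radius greater than 1, with $A(1)\ne0$. If $\eta\notin\{0,1,2,\dots\}$, the $j$th coefficient of $(1-z)^\eta A(z)$ is asymptotic to $A(1)j^{-\eta-1}/\Gamma(-\eta)$. Otherwise it decays exponentially.

PROOF OF LEMMA 3.4. The integral in (2.3) is analytic on $\mathbb C\setminus[1,\infty)$. Since $Q_p\varphi_p^2=1$, the polynomial $Q_p$ has no zero there. Assumption 2 gives $\mu_{2j}^{1/j}\to1$, so the series $\varphi_p$ has radius of convergence 1. This forces $Q_p(1)=0$.

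By Darboux's theorem, the coefficients of $\varphi_p$ are asymptotic to a positive multiple of $j^{e/2-1}$. Since $(p)_{2j}/(2j)!\sim(2j)^{p-1}/\Gamma(p)$, we obtain $\mu_{2j}\sim Cj^{e/2-p}$. As $K$ is bounded, $\mu_{2j}=O(1/j)$, and so $e\le2p-2$.

Finally, Assumption 2 makes $K$ continuous at 0. By dominated convergence, as $y\to\infty$,

$$y\,\varphi_p(-y^2)=\int(1-\mathrm iv)^{-p}K(v/y)\,dv\to K(0)\int(1-\mathrm iv)^{-p}dv=0.$$

Thus $|Q_p(-y^2)|/y^2\to\infty$, and $\deg Q_p\ge2$. □

PROOF OF LEMMA 3.5. At each power of $h$, the assertions are polynomial identities in the coefficients involved. It suffices to prove them for generic complex coefficients. The facts about elliptic functions used below are in Whittaker and Watson (1927), Chapter XX.

(i) If $P$ is a quartic with distinct roots, the equation $G'^2=P(G)$ has an elliptic solution of order 2 with two simple poles. It satisfies $G(c-x)=G(x)$ for some $c$. The zeros of $G'$ are simple, and they are the four points with $2x\equiv c$ modulo periods.

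For small $h\ne0$, the function $\Delta(x)=G(x+h)-G(x-h)$ has four simple poles, and hence four zeros. By the symmetry of $G$, it vanishes at the four zeros of $G'$. Therefore $2hG'/\Delta$ has poles only at the poles of $G$, and these are double. It is also invariant under $x\mapsto c-x$. So it is a quadratic polynomial in $G$, and by (A.1) it equals $R(G)$.

For (3.4), define $G$ by $\gamma G+\beta/2=-\kappa\coth\kappa x$. Then

$$G'=\alpha+\beta G+\gamma G^2=\frac{\kappa^2}{\gamma\sinh^2\kappa x},\qquad\Delta=\frac{\kappa\sinh2\kappa h}{\gamma(\sinh^2\kappa x-\sinh^2\kappa h)}.$$

The quotient $2hG'/\Delta$ is the right-hand side of (3.4) at $u=G$.

(ii) Take $G=\wp$, the Weierstrass function. For any smooth $g$,

$$\int(h-|y|)_+\,g''(x+y)\,dy=g(x+h)+g(x-h)-2g(x).$$

Apply this to $g=-\zeta$, for which $g''=\wp'$, and use the addition formula

$$\zeta(x+h)+\zeta(x-h)-2\zeta(x)=\frac{\wp'(x)}{\wp(x)-\wp(h)}.$$

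[A form of this identity underlies the periodic lattice waves of Toda (1967).] For $\lambda=0$, (A.1) gives $R=h^2(\wp(h)-u)$. For $0<\lambda<1$ it gives

$$R=\frac{(1-\lambda^2)h^2\,(\wp(h)-u)(\wp(\lambda h)-u)}{\wp(\lambda h)-\wp(h)}.$$

The claim follows from $\wp(h)=h^{-2}+O(h^2)$. □

PROOF OF LEMMA 3.6. Write $\psi_j=\psi_j[P]$ and $\rho=\limsup_j(\deg\psi_j)/j$. If $\deg\psi_j\ge2$, put $t-1=\lfloor(\deg\psi_j)/2\rfloor$. Then (B) gives $\bar\omega_t\le2j+2t-1$. Hence

$$\sigma(P)\le2+4/\rho\quad\text{whenever }\rho>0.\tag{A.2}$$

We bound $\rho$ from below by expanding at $u=\infty$.

*Step 1. The expansion.* By (C) we may assume that

$$P=a^2\big(u^d+bu^{d-i_0}+\text{lower terms}\big),\qquad b\ne0,\quad2\le i_0\le d.$$

For large $u$, put $x=\int_u^\infty P^{-1/2}$ and $w=x^a$. Termwise integration gives the convergent series

$$w=u^{-1}\Big(1-\frac{b}{m+2i_0}\,u^{-i_0}+\cdots\Big).$$

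Its inverse is $u=w^{-1}\{1-bw^{i_0}/(m+2i_0)+\cdots\}$. As a function $u=G(x)$ of small $x>0$, it solves $G'^2=P(G)$. Differentiation gives

$$G'(x)=-a\sum_{i\ge0}b_ix^{ai-p},\qquad b_0=1,\quad b_1=\dots=b_{i_0-1}=0,\quad b_{i_0}\ne0.$$

Put $z=h^2/x^2=h^2w^{-m}$. Smoothing with $K_h$ multiplies $x^{-q}$ by $\varphi_q(z)$. So (A.1) becomes the following identity of formal series in $w$ and $z$:

$$\sum_jz^jw^{mj}\psi_j(u)=\Big(\sum_ib_iw^i\Big)^2\,\Theta,\qquad\Theta=\Big(\sum_ib_iw^i\varphi_{p-ai}(z)\Big)^{-2}=\sum_i\theta_i(z)w^i.$$

The coefficient of $z^j$ in $\Theta$ therefore vanishes at $w=0$ to the exact order $mj-\deg\psi_j$. In particular,

$$\deg\psi_j\ge mj-i\quad\text{whenever }w^iz^j\text{ occurs in }\Theta.\tag{A.3}$$

If some $\theta_i$ is not a polynomial, then $\rho\ge m$, and (A.2) gives $\sigma(P)\le6$. From now on assume that $\sigma(P)>6$. Then both

$$\theta_0=Q_p\quad\text{and}\quad\theta_{i_0}=-2b_{i_0}\varphi_q/\varphi_p^3$$

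are polynomials, where $q=p-ai_0=1-a(i_0-1)$. Consequently

$$\varphi_q=S\varphi_p,\tag{A.4}$$

where $S$ is a rational function with finite poles only at zeros of $Q_p$. Let $e$ be as in Lemma 3.4.

*Step 2. Proof of* (i). We claim that $q$ is a nonpositive integer. Suppose that it is not.

By Lemma 3.4, the coefficients of $\varphi_q$ are then asymptotic to a nonzero multiple of $j^{e/2-p+q-1}$. Let $N$ be the order of $S$ at $z=1$. Darboux's theorem, applied to (A.4), shows that $N=p-q$. Thus $p-q$ is a positive integer. Comparing coefficients in (2.3), we get

$$(q)_N\,\varphi_p=\prod_{l=0}^{N-1}\Big(q+l+2z\frac d{dz}\Big)\varphi_q.\tag{A.5}$$

Both functions are algebraic, and (A.4) and (A.5) persist under analytic continuation.

Let $z_1$ be any zero of $Q_p$. Near $z_1$, the function $\varphi_q$ equals $(z-z_1)^\eta$ times a nonvanishing analytic function, with $2\eta$ an integer. Since $\varphi_p$ is unbounded there, (A.5) shows that $\eta$ is not a nonnegative integer. As $z_1\ne0$, the operator in (A.5) then lowers the exponent by exactly $N$. So $S$ has a zero of order $N$ at $z_1$. It follows that $S$ is a nonconstant polynomial.

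At infinity, $\varphi_q$ equals $z^{\xi}$ times a series in $1/z$ with nonzero constant term, where $2\xi$ is an integer. Since $\varphi_p=\varphi_q/S=o(|z|^\xi)$, the operator in (A.5) must annihilate $z^\xi$. Thus $(q+2\xi)_N=0$, and $q$ is an integer. Then $p=q+N$ and $a=p-1$ are integers too. But now $q=1-a(i_0-1)$ is a nonpositive integer, contrary to our supposition. This proves the claim.

By the claim, $\varphi_q$ is a nonzero polynomial. So $\varphi_p$ is rational by (A.4), and $M=1/\varphi_p$ is a polynomial because its square is. Hence $e$ is even, and $2\le e\le2p-2=4/m$ gives $d\le4$.

*Step 3. Large degree of $M$.* Now $a\in\{1,2\}$. For $i\ge2$ the number $p-ai$ is a nonpositive integer, so $M\varphi_{p-ai}$ is a polynomial of exact degree

$$e_i=\deg M+\lfloor(ai-p)/2\rfloor.$$

Note that $e_i/i\to1/m$ and that

$$\Theta=M^2\Big(1+\sum_{i\ge2}b_iw^iM\varphi_{p-ai}\Big)^{-2}.$$

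If $d=4$ and $\deg M\ge2$, then $i/e_i$ is at most $1,\frac32,\frac43$ for $i=2,3,4$. If $d=3$ and $\deg M\ge3$, it is at most $\frac23,\frac34$ for $i=2,3$. In both cases $i_0/e_{i_0}\le m-\frac14$.

In these cases the supremum $s$ of $e_i/i$, over the indices $i\ge2$ with $b_i\ne0$, exceeds $1/m$. It is therefore attained, and at only finitely many indices.

Give $w^iz^j$ the weight $j-si$. Every term in the bracket has weight at most 0. The terms of weight 0 form a nonconstant polynomial in $wz^s$ with constant term 1. The inverse square of such a polynomial has infinitely many terms. Taking the part of $\Theta$ of highest weight, we find that $\Theta$ contains $w^iz^{si+2\deg M}$ for infinitely many $i$. By (A.3), $\rho\ge m-1/s\ge\frac14$. So $\sigma(P)\le18$ by (A.2).

*Step 4. Proof of* (ii). Suppose that $\sigma(P)>18$. If $d=4$, Step 3 and Lemma 3.4 give $M=1-z$, and $K$ is rectangular by (3.6). If $d=3$, they give $M=(1-z)(1-\lambda^2z)$ with $0\le\lambda\le1$. The values $\lambda=0$ and $\lambda=1$ correspond to the triangular and rectangular kernels. It remains to exclude $K=T_\lambda$ with $0<\lambda<1$.

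By Lemma 3.5(ii), $P_1$ is then a quartic in $u$ with leading coefficient $A=\lambda^4h_1^8(1+O(h_1^2))$. Since $\mu_{2j}\asymp j^{-2}$, Lemma 3.4 shows that $Q_2$ is not a polynomial. Take any of the infinitely many $j\ge1$ with $c_j(2)\ne0$.

By (D), the coefficient of $h_2^{2j}$ in $P_2$ has degree $2j$ in $u$ and leading coefficient $c_j(2)A^j$. Apply (B) with $k=2$ and $t=j+2$. It shows that $h_1^{8j}h_2^{2j}h_3^2\cdots h_t^2$ occurs in $P_t$ with a nonzero constant coefficient. Thus $\bar\omega_t\le12j$ and $\sigma(P)\le12$, a contradiction. □

PROOF OF (3.9). Write $h=h_1$ and $\delta=(nh)^{-1/2}$. By passing to subsequences, we may assume that all the ratios $h_k/h$ converge. Let $\mathbb F_n$ be the empirical distribution function, and put

$$A(s)=\frac{F(x+hs)-F(x)}h,\qquad\hat A(s)=\frac{\mathbb F_n(x+hs)-\mathbb F_n(x)}h.$$

Since $h\to0$ and $nh\to\infty$, the local empirical process $\delta^{-1}(\hat A-A)$ converges weakly, uniformly on compact sets, to $Z=f(x)^{1/2}W$, where $W$ is a two-sided Brownian motion [van der Vaart (1998), Theorem 19.28 and Example 19.29]. The estimators are functions of $\hat A$. By an almost sure representation, we may therefore assume that the convergence is almost sure. All limits below are uniform for bounded $s$ and $|v|\le1$.

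Put $\hat f_0=1$, so that (1.1) also covers $k=0$. We prove by induction that

$$\delta^{-1}(\hat f_k-f_k)(x+hs)\to U_k(s)\tag{A.6}$$

with $U_k$ continuous. This holds for $k=0$ with $U_0=0$.

Assume (A.6) for some $k<t$. Let $A_k$, $\hat A_k$ and $V_k$ be the primitives, vanishing at 0, of $f_k(x+h\,\cdot)$, $\hat f_k(x+h\,\cdot)$ and $U_k$. By Lemma 3.3 and (A.6), both $A_k'$ and $\hat A_k'$ tend to $\lambda_k$, where $\lambda_0=1$ and $\lambda_k=f(x)$ for $k\ge1$. Put $c=h_{k+1}/h$, $\tau=\lim c/\lambda_k$ and $g=f(x)/\lambda_k$.

The functions $A_k$ and $\hat A_k$ are nondecreasing on the whole line. So for large $n$ the equations

$$A_k(y)=A_k(s)-cv,\qquad\hat A_k(\hat y)=\hat A_k(s)-cv$$

have unique solutions $y$ and $\hat y$, and both tend to $s-\tau v$. Subtracting the equations and applying the mean value theorem gives

$$\delta^{-1}(\hat y-y)\to\{V_k(s)-V_k(s-\tau v)\}/\lambda_k.$$

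Consequently

$$\delta^{-1}\{\hat A(\hat y)-A(y)\}\to Z(s-\tau v)+g\{V_k(s)-V_k(s-\tau v)\}.\tag{A.7}$$

The finite signed measure $dK$ has total mass 0, and $\int v\,dK(v)=-1$. Writing $K$ as the distribution function of this measure, we turn (1.1) into

$$\hat f_{k+1}(x+hs)=\hat f_k(x+hs)\,c^{-1}\int\hat A(\hat y)\,dK(v).$$

Formula (2.1) gives the same identity without hats, and $c^{-1}\int A(y)\,dK(v)\to g$. Hence (A.7) yields (A.6) for $k+1$, with

$$U_{k+1}=g\,(U_k-K_\tau*U_k)+K_\tau*dZ.$$

Here $(K_\tau*dZ)(s)=\tau^{-1}\int Z(s-\tau v)\,dK(v)$, which is continuous in $s$.

For $k=0$ we have $\tau=1$ and $U_0=0$, while $g=1$ for $k\ge1$. So $U_t=\bar K_t*dZ$, with $\bar K_t$ evaluated at the limiting ratios. Thus $U_t(0)$ is normal with mean 0 and variance $f(x)\int\bar K_t^2$. This variance is continuous in the ratios, and it is positive because $\int\bar K_t=1$. □
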